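# Capacity Precommitment and Price Competition under the Nested Logit Model with Stock-out Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms build capacity and then post prices once. Each sells a nest of products that share its capacity, and a continuum of customers choose by a Nested Logit model among the firms still in stock. We prove Kreps–Scheinkman theorems for this market, allowing mixed strategies in all pricing subgames. Suppose that each firm's unit capacity cost is at least the reciprocal of the product of its nest coefficient and its smallest price sensitivity. Then every subgame-perfect equilibrium with deterministic capacities gives a Cournot outcome, in which each firm posts its stand-alone monopoly prices. Under this cost condition, such an equilibrium exists for any number of identical firms with product-differentiated sensitivities that satisfy the condition of Gallego and Wang. It also exists for every duopoly with one sensitivity per nest. For any number of identical firms with one sensitivity per nest, we prove existence with no lower bound on cost: under any nondecreasing capacity cost, a symmetric Cournot equilibrium with positive output is a subgame-perfect outcome. Examples show that existence can fail for asymmetric firms.

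*Key words:* multi-product pricing; Nested Logit model; capacity precommitment; Bertrand–Edgeworth competition; Cournot equilibrium

---

## 1. Introduction

Hotels, carriers and manufacturers fix their capacities before they set prices. Models of price competition and of quantity competition give very different predictions for such firms. Under logit demand, prices in the first model fall as competitors enter. In the second, with constant unit costs, each firm charges its monopoly prices however many competitors it has. This paper asks which prediction is right when capacities are chosen first and prices second.

Gallego and Wang (2012) study the Nested Logit (NL) model with product-differentiated price sensitivities. They show that a firm's prices are governed by a single *adjusted markup*. They apply this separately to competition without capacities and to a monopolist whose products share one resource. Li and Huh (2011) solve both the price game and the quantity game when there is one sensitivity per nest. Price competition over time with limited capacities is studied by Martínez-de-Albéniz and Talluri (2011), Gallego and Hu (2014) and Betancourt et al. (2024).

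For a homogeneous good, Kreps and Scheinkman (1983) prove that capacity choice followed by price competition gives the Cournot outcome in a symmetric duopoly with concave demand and efficient rationing. Boccard and Wauthy (2000) and De Francesco (2003) treat oligopoly. The conclusion can fail under proportional rationing (Davidson and Deneckere 1986) and under unequal costs (Deneckere and Kovenock 1996).

With differentiated products, the obstacle is that customers who meet a stock-out turn to other firms. A firm may raise its prices to exploit them, so pure equilibria can fail to exist (Benassy 1989). Maggi (1996) and Yin and Ng (1997) obtain Cournot outcomes in models without this spill-over. The closest work that includes it is by Friedman (1988) and Farahat et al. (2019). The latter give conditions under which pure-strategy equilibria of the two-stage game are Cournot equilibria. To show that the Cournot outcome *is* an equilibrium, one must also bound the profit of a firm that builds excess capacity and causes prices to be randomized. To our knowledge this has not been done for logit demand.

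We obtain three results.

- When capacity is sufficiently costly, every equilibrium with deterministic capacities gives a Cournot outcome. The firms may have arbitrary NL parameters (Theorem 1).
- Under the same cost condition, this equilibrium exists for identical firms that satisfy the Gallego–Wang condition. With one sensitivity per nest, it also exists in every duopoly and in an explicit class of asymmetric oligopolies (Theorem 2).
- For identical firms with one sensitivity per nest, existence needs no cost condition (Theorem 3).

Like Kreps and Scheinkman, we examine the highest and lowest prices in the equilibrium supports. In their model the firm with the highest price serves only residual demand, which determines its profit. Here it may still compete with several firms that have stock. Our main tool, Proposition 1, bounds its profit in terms of the *adjusted nest-level markup* of Gallego and Wang, whatever the distribution of its competitors' prices.

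Section 2 sets up the game, Section 3 treats the pricing stage, and Section 4 gives the main theorems. Section 5 discusses their limits. Counterexamples are in Appendix A and proofs in Appendix B.

## 2. Nested Logit Model with Capacities

There are $n\ge2$ firms. Firm $i$ sells a nest with coefficient $\gamma_i>0$. Its product $l$ has quality $\alpha_{il}$, price sensitivity $\beta_{il}>0$ and cost $c_{il}$ per unit sold. Prices $p_{il}\in\mathbb R$ give the firm the *attraction*

$$A_i=\Big(\sum_l e^{\alpha_{il}-\beta_{il}p_{il}}\Big)^{\gamma_i}.$$

A customer chooses among the firms in stock and the no-purchase option, which has attraction 1, in proportion to their attractions. Within firm $i$ she chooses product $l$ with probability $q_{l|i}$ proportional to $e^{\alpha_{il}-\beta_{il}p_{il}}$.

### 2.1. Reduction to One Decision per Firm

Let $m_i(A)$ be the largest average margin $\sum_l(p_{il}-c_{il})q_{l|i}$ among price vectors with attraction $A$. Put $\rho_i(A)=Am_i(A)$. The next condition and lemma restate results of Gallego and Wang (2012).

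**Condition 1.** $\gamma_i\ge1$, or $\max_l\beta_{il}/\min_l\beta_{il}\le 1/(1-\gamma_i)$.

**Lemma 1.** *The margin $m_i(A)$ is attained only at prices $p_{il}=c_{il}+1/\beta_{il}+\theta$ with a common $\theta$. The function $m_i$ is smooth, and*

$$\frac1{\gamma_i\max_l\beta_{il}}\le -Am_i'(A)=m_i(A)-\rho_i'(A)\le\frac1{\gamma_i\min_l\beta_{il}}. \tag{1}$$

*Under Condition 1, $\rho_i$ is strictly concave.*

Here $\theta$ is the adjusted markup and $\rho_i'$ is the adjusted nest-level markup. We call nest $i$ *uniform* if all its sensitivities equal one number $\beta_i$. Uniform nests satisfy Condition 1, and they include all single-product logit firms.

### 2.2. The Two-Stage Game

The firms first choose capacities $x_i\ge0$ simultaneously. Except in Section 4.2, the cost is $k_ix_i$ with $k_i\ge0$. They observe all capacities and then post prices simultaneously. A unit mass of customers arrives in sequence, and each sale uses one unit of the seller's capacity. This is a fluid version of stock-out substitution (see Mahajan and van Ryzin 2001).

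While firm $i$ has stock, it makes $A_i$ sales for each customer who buys nothing. Hence the final sales $q_i$ and the no-purchase mass $\tau$ are the unique solution of

$$q_i=\min(x_i,A_i\tau),\qquad \tau+\sum_i q_i=1. \tag{2}$$

The mass $\tau$ is positive, continuous and nonincreasing in each attraction. We say that firm $i$ has *leftover* if $q_i<x_i$.

Firms without capacity are dropped from the pricing stage. For the others, price vectors not of the form in Lemma 1 are strictly dominated. So each firm chooses $A_i>0$ and earns $m_i(A_i)q_i$.

### 2.3. The Cournot Benchmark

Write $L_i=1-\sum_{j\ne i}x_j$. In the Cournot game, firm $i$ chooses $x_i\in[0,L_i)$ and prices clear the market. Its attraction is then $A=x_i/(L_i-x_i)$, and its profit is

$$x_i\big(m_i(A)-k_i\big)=L_i\,\frac{\rho_i(A)-k_iA}{1+A}. \tag{3}$$

Let $\pi_i>0$ be the maximum of the last fraction, and let $a_i$ be a maximizer. These are the profit and attraction of firm $i$ as a monopolist. The maximizer is unique under Condition 1. In a *Cournot outcome* each firm posts monopoly prices, builds

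$$x_i=\frac{a_i}{1+\sum_j a_j}, \tag{4}$$

sells out, and earns $L_i\pi_i$.

For a uniform nest, measure money in units of $1/(\gamma_i\beta_i)$. Then (1) and the first order condition give

$$m_i(A)-k_i=1+a_i-\log(A/a_i),\qquad \pi_i=a_i. \tag{5}$$

## 3. Price Competition with Given Capacities

Let $V_i$ denote the expected equilibrium profit of firm $i$ before capacity costs.

**Lemma 2.**

*(a) Every pricing subgame has an equilibrium in mixed strategies. If firms $2,\dots,n$ are identical and have equal capacities, it has one in which they use the same strategy.*

*(b) In every equilibrium, each support is a compact subset of $(0,\infty)$. It consists of best replies, and $m_i>0$ and $\rho_i'\ge0$ on it.*

*(c) Attraction $A$ sells at least $\min\{x_i,L_iA/(1+A)\}$, whatever the competitors do.*

Fix an equilibrium. Let $b_i$ be the smallest attraction in the support of firm $i$. We call $(b_1,\dots,b_n)$ the *high-price profile*. Define

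$$g_i(A)=\rho_i(A)-(1+A)\rho_i'(A).$$

**Proposition 1.** *Suppose that firm $i$ has leftover at the high-price profile. Let it play $b_i$ against the equilibrium strategies. Let $S$ be the total attraction of its competitors with leftover, and put $\chi=S/(1+b_i+S)$. Then $\rho_i'(b_i)>0$, $g_i(b_i)\ge0$, and*

$$\rho_i(b_i)\,E[\tau\chi]=g_i(b_i)\,E[\tau]. \tag{6}$$

*Moreover, if $s\ge x_j/b_j$ for all $j\ne i$ and $s>L_i/(1+b_i)$, then*

$$V_i\le \rho_i'(b_i)L_i+g_i(b_i)\,s. \tag{7}$$

The ratio $x_j/b_j$ is the latest time at which firm $j$ would sell out, with time measured in non-purchasing customers. Inequality (7) is most useful for the firm with the largest such ratio, under the following condition.

**Condition 2.** $k_i\ge 1/(\gamma_i\min_l\beta_{il})$ for every firm $i$.

For a uniform nest, the right side is the markup that the firm would charge under price competition if its market share were negligible.

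**Corollary 1.** *In every pricing equilibrium, one of the following holds.*

*(a) The market clears: $\sum_jx_j<1$, and each firm plays $x_i/(1-\sum_jx_j)$ with probability one.*

*(b) A firm $j$ that maximizes $x_j/b_j$ has leftover at the high-price profile. With $\phi=\rho_j'(b_j)$,*

$$V_j\le\phi\,(L_j-x_j/b_j)+\big(m_j(b_j)-\phi\big)x_j. \tag{8}$$

*In case (b), Condition 2 implies $V_j-k_jx_j<\pi_j\max(L_j,0)$.*

## 4. Capacity Precommitment

### 4.1. Costly Capacity

The first theorem needs neither symmetry nor Condition 1.

**Theorem 1.** *Under Condition 2, every subgame-perfect equilibrium with deterministic capacities gives a Cournot outcome. In particular, prices are deterministic on the equilibrium path.*

Existence is harder. A firm that adds capacity may gain because a competitor retreats to high prices. We show that the competitor would then do better by cutting its prices just enough to sell out.

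**Theorem 2.** *Assume Condition 2 and one of the following.*

*(a) The firms are identical and satisfy Condition 1.*

*(b) There are two firms, and both nests are uniform.*

*(c) All nests are uniform, and $1+a_i\le a_j+\gamma_j\beta_jk_j$ for all $i\ne j$.*

*Then the capacities (4), together with any selection of equilibria in the pricing subgames, form a subgame-perfect equilibrium. Its outcome is the only subgame-perfect outcome with deterministic capacities.*

Appendix A shows that part (b) extends neither to three firms nor to product-differentiated sensitivities.

### 4.2. Arbitrary Capacity Costs

Now let the firms be identical, with uniform nests, and measure money in units of $1/(\gamma\beta)$. In this subsection and its proofs, $a$ is the monopoly attraction at *zero* capacity cost, so that $m(A)=1+a-\log(A/a)$.

When capacity is free, a firm that deviates pays nothing for unsold units. We must therefore determine its equilibrium profit exactly.

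**Proposition 2.** *Suppose that firms $2,\dots,n$ have a common capacity $x\in(0,a/(1+na)]$, and put $L=1-(n-1)x$. For every $x_1>0$ and every pricing equilibrium in which firms $2,\dots,n$ use the same strategy,*

$$V_1=\max_{0<q\le x_1,\ q<L}\ q\,m\Big(\frac q{L-q}\Big).$$

Thus firm 1 earns what it would earn if its competitors were certain to sell out.

**Theorem 3.** *Consider $n\ge2$ identical firms with uniform nests and any nondecreasing capacity cost $C$. Every symmetric Cournot equilibrium with positive output is the outcome of a subgame-perfect equilibrium. In particular, the Cournot outcome (4) is subgame perfect for $C(x)=kx$ and every $k\ge0$.*

## 5. Discussion and Conclusion

Under the hypotheses of Theorem 2 or 3, firms that set prices reach the outcome of quantity competition. With linear capacity costs, each firm finds its equilibrium prices by solving the single-nest monopoly problem of Gallego and Wang at costs $c_{il}+k_i$. Competitors affect only how much it builds. The reason is that a competitor who is certain to sell out removes a fixed number of customers, and under NL demand the remaining customers choose as if that competitor were absent.

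The model assumes fluid demand, one shared capacity per firm, and prices that are posted once. We have proved uniqueness only under Condition 2 and for deterministic capacities. We also leave open whether Theorem 3 holds with product-differentiated sensitivities.

## Appendix A: Non-existence with Asymmetric Firms

Both examples have $\gamma_i=k_i=1$ and satisfy Conditions 1 and 2. In each, firm 1 gains by deviating from the Cournot capacities. By Theorem 1, neither has a subgame-perfect equilibrium with deterministic capacities.

**Example 1.** Take three single-product firms with $\beta_i=1$ and $(a_1,a_2,a_3)=(100,10,10)$. The Cournot profit of firm 1 is $100\cdot101/121<84$.

By Lemma 2(b) and (5), its competitors never use attractions above $10e^{11}$. Put $B=1+20e^{11}$, so that $\log B<14$. With capacity 1 and attraction $100B$, firm 1 sells at least $100/101$ at a margin above 88. Its net profit exceeds 86.

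**Example 2.** Take two single-product firms with $\beta_i=1$ and $a_i=1$. Give firm 1 a second product with zero cost per sale and attraction $e^{\beta(1.9-p)}$, and let $\beta\to\infty$. Its monopoly profit and attraction satisfy

$$\pi_1=e^{1-\pi_1}+\beta^{-1}e^{\beta(0.9-\pi_1)-1},\qquad a_1=e^{1-\pi_1}+e^{\beta(0.9-\pi_1)-1}.$$

Both tend to 1, so its Cournot profit tends to $2/3$. Firm 2 never uses an attraction above $e^2$. By building capacity 1 and pricing the new product at 1.8, firm 1 earns a net profit that tends to $0.8$.

## Appendix B: Proofs

**Proof of Lemma 1.** Drop the firm index. Choose $\theta$ so that the prices $c_l+1/\beta_l+\theta$ have attraction $A$. These prices uniquely maximize each term of $\sum_l(p_l-c_l-\theta)e^{\alpha_l-\beta_lp_l}$. They therefore uniquely maximize the margin among price vectors with attraction $A$.

Put $w=\sum_lq_{l|i}/\beta_l$ and $v=\sum_l\beta_lq_{l|i}$. Then $m=\theta+w$, $dm/d\theta=wv$ and $dA/d\theta=-\gamma vA$. Hence $-Am'=w/\gamma$, which gives (1).

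Finally, $\rho'=\theta+(1-1/\gamma)w$ has $\theta$-derivative $(1-(1-\gamma)wv)/\gamma$. This is positive under Condition 1, because $wv=1$ for a uniform nest and $wv<\max_l\beta_l/\min_l\beta_l$ otherwise. So $\rho'$ is strictly decreasing in $A$. □

**Proof of Lemma 2.** By (1), $m_i<0$ for large $A$, and $\rho_i(A)\to0$ as $A\to0$. The payoff from $A$ is $\rho_i(A)E\min(x_i/A,\tau)$. The second factor is positive, at most 1, and nonincreasing in $A$.

(a) Against attractions with nonnegative margins, each firm can guarantee a fixed positive profit. Best replies therefore lie in fixed compact subintervals of $(0,\infty)$. Payoffs are continuous, so the best-reply correspondence on mixed strategies has a fixed point (Glicksberg 1952). For the second claim, apply the same theorem to pairs consisting of a strategy for firm 1 and a common strategy for the others.

(b) Any attraction with positive margin earns a positive profit, so $V_i>0$. By continuity, all points of the support are best replies. They satisfy $\rho_i(A)\ge V_i$, which gives compactness and $m_i>0$. If $\rho_i'(A)<0$, a slightly smaller attraction would earn more.

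(c) By (2), $\tau+q_i\ge L_i$. If $q_i<x_i$, then $q_i=A\tau$, so $q_i\ge L_iA/(1+A)$. □

**Proof of Proposition 1.** Drop the index $i$, and evaluate $\rho,\rho',g$ at $b$. By monotonicity and continuity of $\tau$, the firm has leftover at every attraction $A$ near $b$, against all profiles in the supports. Its payoff there is $\rho(A)E\tau$.

At $b$, the left derivative of $\tau$ is $-\tau/(1+b+S)$. The right derivative is at least as large, because its denominator also includes the competitors with $A_j\tau=x_j$. Since $\tau$ is Lipschitz in $A$, we may differentiate under the expectation. At a maximum, the left derivative of the payoff is nonnegative and the right derivative is nonpositive. So both vanish, and

$$\rho'E\tau=\rho\,E\Big[\frac{\tau}{1+b+S}\Big]=\frac{\rho\,E[\tau(1-\chi)]}{1+b}.$$

This gives $\rho'>0$, equation (6), and $g\ge0$.

Put $\tau_0=L/(1+b)$. By (2), the competitors' total leftover is $(1+b)(\tau-\tau_0)$. It is at most $S(s-\tau)$. Rearranging gives $\tau-\tau_0\le\chi(s-\tau_0)$. By Jensen's inequality and (6),

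$$E\tau\,(E\tau-\tau_0)\le E[\tau(\tau-\tau_0)]\le(s-\tau_0)\,\frac g\rho\,E\tau.$$

Therefore $V=\rho E\tau\le\rho\tau_0+g(s-\tau_0)=\rho'L+gs$. □

**Proof of Corollary 1.** We always have $\tau\ge1-\sum_jx_j$. Suppose that no firm has leftover at the high-price profile. Then equality holds there, so $b_i\ge x_i/(1-\sum_jx_j)$. The attraction on the right always sells out, and larger ones have smaller margins. This gives (a).

Otherwise a firm $j$ that maximizes $x_j/b_j$ has leftover, and $x_j/b_j>\tau\ge L_j/(1+b_j)$ at the high-price profile. Inequality (7) with $s=x_j/b_j$ is (8).

Subtract $k_jx_j$ from the right side of (8). By (1), Condition 2 and $\phi>0$, the result is strictly decreasing in $x_j$. Also $x_j>\max(L_j,0)\,b_j/(1+b_j)$. Substituting this lower value for $x_j$ gives at most $\pi_jL_j$ if $L_j>0$, and at most 0 otherwise. □

**Proof of Theorem 1.** Every firm can secure $\pi_i\max(L_i,0)$. If $L_i>0$, it builds $L_ia_i/(1+a_i)$, which it can sell at attraction $a_i$ by Lemma 2(c). If $L_i\le0$, it builds nothing.

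This excludes case (b) of Corollary 1 on the equilibrium path. So the market clears, every $L_i$ is positive, and every firm builds a positive capacity. Its profit is (3), which reaches $L_i\pi_i$ only at a monopoly attraction. □

The remaining proofs use the inequality

$$\log\frac{1+ae^d}{1+a}\le a\log\frac{1+a}{1+a-d}\qquad(a>0,\ 0\le d<1+a). \tag{9}$$

Both sides vanish at $d=0$, and the comparison of their derivatives reduces to $(1-d)e^d\le1$.

We also divide the market size, all quantities and all profits by $L_1$. The preceding results are unaffected, with $L_i$ meaning the market size less the competitors' capacities. Write $X$ for the rescaled capacity of firm 1. Then $\tau+q_1-1$ is the total leftover of firms $2,\dots,n$. In particular,

$$\tau\ge\frac1{1+A_1}\quad\text{and}\quad\tau\ge1-X. \tag{10}$$

**Proof of Theorem 2.** Let the other firms hold their Cournot capacities, which after rescaling are $\xi_j=a_j/(1+a_1)$. Firm 1 secures $\pi_1$ with its own Cournot capacity. Suppose that some $X$ and some pricing equilibrium give $V_1-k_1X>\pi_1$.

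By (3) the market does not clear. So Corollary 1(b) applies to some firm $j\ne1$:

$$V_j-k_j\xi_j<\pi_j\max(1+\xi_j-X,\,0). \tag{11}$$

Write $\tilde m_i=m_i-k_i$. Let $H$ be the largest attraction in the support of firm 1, and put $H'=\xi_j(1+H)$. Firm 1 earns at most $Xm_1(H)$ at $H$, and by (10) firm $j$ always sells out at $H'$. Hence

$$X\tilde m_1(H)>\pi_1,\qquad V_j-k_j\xi_j\ge\xi_j\tilde m_j(H'). \tag{12}$$

Since $g_j$ is increasing and $g_j(a_j)=-k_j<0\le g_j(b_j)$, we have $a_j<b_j$. Since firm $j$ has leftover at $b_j$, we have $b_j<H'$. It follows that $H>a_1$.

(a) Drop the firm indices. Put $r=a/(1+a)=\xi$ and $R=H/(1+H)$. From $R\tilde m(H)\le\pi$ and (12) we get $X>R>r$. Also $H'=(1-r)a+rH$. Concavity of $A\tilde m(A)$ gives $H'\tilde m(H')\ge\pi+rH\tilde m(H)$. Dividing by $1+H$,

$$\xi\tilde m(H')>\pi\Big(1-R+\frac{rR}X\Big)=\pi\Big(1+r-X+\frac{(X-r)(X-R)}X\Big).$$

The right side is positive and exceeds $\pi(1+r-X)$. This contradicts (11) and (12).

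(b), (c) Use the units of (5) for each firm, and put $T=\log\frac{1+H}{1+a_1}$. By (12), $T<\log(H/a_1)<1+a_1$. By (9) and (12),

$$T\le a_1\log\frac{(1+a_1)X}{a_1}\le(1+a_1)X-a_1.$$

Therefore

$$\xi_j\tilde m_j(H')=\xi_j(1+a_j-T)\ge a_j(1+\xi_j-X).$$

This contradicts (11) and (12) if $X\le1+\xi_j$. In case (b), $1+\xi_j$ is the market size. A larger capacity gives the same subgame at a higher cost, so case (b) is proved.

In case (c), suppose $X>1+\xi_j$. Then $L_j<0$, and (8) gives $V_j<\xi_j$. But (12) gives $V_j\ge\xi_j(k_j+1+a_j-T)>\xi_j$, a contradiction.

The same argument applies to every firm. Uniqueness follows from Theorem 1. □

**Proof of Proposition 2.** Call firms $2,\dots,n$ the *rivals*. Put $r=a/(1+a)$. The rivals' rescaled capacity $\xi=x/L$ satisfies $\xi\le r$. For $A=ae^d$,

$$\rho'(A)=a-d,\qquad g(A)=A-a+d,\qquad \rho(A)\le\min\{a(1+A),\,ae^a\}.$$

All supports lie in $(0,ae^a]$ by Lemma 2(b). A firm with leftover at the high-price profile has $b_i\ge a$ by Proposition 1.

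If $X\le r$, such a firm would have capacity above $a\tau\ge a(1-X)\ge r$, which is impossible. So the market clears. The claim follows because $q\,m(q/(1-q))$ increases on $(0,r]$.

Let $X>r$. The claim is now $V_1=a$, and Lemma 2(c) gives $V_1\ge a$. We assume $V_1>a$ and derive a contradiction in each of the cases of Steps 3–6.

*Step 1: the high-price profile.* Denote this profile by $(b,c,\dots,c)$ and its no-purchase mass by $\tau^*$. The rivals have leftover there. Otherwise firm 1 would sell at most $b/(1+b)$ at $b$, and $V_1\le a$.

Thus $c\tau^*<\xi$ and $c\ge a$. By (10),

$$c<\xi(1+b),\qquad c(1-X)<\xi. \tag{13}$$

The first inequality gives $b>c/r-1\ge c$. Write $b=ae^d$, $c=ae^t$ and $\phi=a-t$. From $a<V_1\le\rho(b)\tau^*<re^\phi$ we obtain

$$\phi>\log(1+a). \tag{14}$$

Proposition 1, applied to firm 2, gives

$$V_2\le\phi(1+\xi-X)+g(c)\max(\xi/c,\,X/b). \tag{15}$$

We also note that $g(A)\le(A-a)/r$, since $\log(A/a)\le(A-a)/a$.

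*Step 2: a rival can always sell out.* Put

$$\eta=X/r-1>0,\qquad \bar\eta=\min(\eta,a),\qquad \omega=\frac\eta{1+\eta},\qquad \bar d=\frac{(1+a)\bar\eta}{1+\bar\eta}.$$

Every $A_1$ in the support satisfies $Xm(A_1)>a$ and $A_1\le ae^a$. Hence $A_1\le ae^{\bar d}$. Let

$$T=\log\frac{1+ae^{\bar d}}{1+a}=\int_0^{\bar d}\frac{ae^u}{1+ae^u}\,du.$$

The integrand is below 1. When $a\ge1$ it is concave, and so at most $r+r(1-r)u$. Together with (9), this gives

$$T<a,\qquad T\le a\log(1+\bar\eta),\qquad T\le a\omega+\tfrac12a\omega^2\ \text{ if }a\ge1. \tag{16}$$

By (10), a rival always sells out at attraction $\xi(1+ae^{\bar d})$. So $V_2/\xi\ge1+a-T-\log(\xi/r)$. For $Z\le\xi$, the function $Z/u+\log u$ is nondecreasing on $[\xi,r]$. Consequently,

$$V_2\le K\xi+Z\ \text{ and }\ Z\le\xi\quad\Longrightarrow\quad1+a-T\le K+Z/r. \tag{17}$$

*Step 3: the case $X/b\le\xi/c$.* By (15), we may apply (17) with $K=\phi+1-\phi/c$ and $Z=\phi(1-X)$. Here $Z\le\xi$ by (13) and $0<\phi\le c$. Since $(1-X)/r=1/a-\eta$, we get

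$$0<a-T\le\phi\Big(1-\bar\eta+\frac{1-e^{-t}}a\Big).$$

Hence $\bar\eta<1+1/a\le1+1/\bar\eta$, so $\bar\eta<1.62$. The right side of the display is at most

$$a(1-t/a)(1-\bar\eta+t/a)\le a(1-\bar\eta/2)^2.$$

By (16), the function $f(u)=u-u^2/4-\log(1+u)$ then satisfies $f(\bar\eta)\le0$. However, $f(0)=0$, $f'(u)=u(1-u)/(2+2u)$, and $f(1.62)=0.9639-\log2.62>0$ because $\log 2.62<0.9632$. So $f>0$ on $(0,1.62]$, a contradiction.

*Step 4: the case $X/b>\xi/c$ and $a\ge1$.* Firm 1 now has leftover at the high-price profile. Proposition 1 with $s=\xi/c$ gives $a<a-d+(b-a+d)\xi/c$. Therefore $c<r(1+(b-a)/d)$, that is,

$$\zeta:=\frac{e^t-1}r<\frac{e^d-1}d-1\le\min\Big\{\frac{e^d-1}2,\ \frac{e^d}3\Big\}.$$

Both bounds in the minimum follow from power series. For the second, the difference is at least $\frac13-\frac d6+\frac{d^3}{72}\ge\frac19$.

Put $h=g(c)/b$ and $y=t/r$. Then $h\le\zeta e^{-d}\le\min\{\zeta/(1+2\zeta),1/3\}$. For $t>0$ we have $1/(e^t-1)\ge1/t-1/2$, so $1/\zeta\ge1/y-1/2$. Hence, also when $t=0$,

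$$h\le\min\Big\{\frac y{1+3y/2},\ \frac13\Big\}. \tag{18}$$

By (15) and the trivial bound $V_2\le\xi m(c)=\xi(\phi+1)$, we may apply (17) with $K=\phi$ and $Z=\min\{\xi,\ \phi(1-X)+hX\}$. This gives

$$1+a-T\le\phi(1/r-\eta)+h(1+\eta). \tag{19}$$

The right side equals $(\phi-h)(1/r-\eta)+h(1+1/r)$. If $\eta\ge1/r$, it is at most 1 by (14), (18) and $r\ge1/2$. That contradicts $T<a$.

So $\eta<1/r$, and $\mu:=(1+r)\omega$ lies in $(0,1)$. Rewrite (19) as $a\eta-T\le h(1+\eta)-y(1-r\eta)$. Dividing by $1+\eta$ and using (16),

$$h-(1-\mu)y\ \ge\ \tfrac12a\omega^2(1+\omega)\ \ge\ \tfrac29\mu^2\big(1+\tfrac23\mu\big). \tag{20}$$

The last step holds because $a/(1+r)^2$ and $a/(1+r)^3$ increase with $a$.

Put $z=\min(y,2/3)$. Then (18) gives $h\le z-3z^2/4$. So the left side of (20) is at most $\mu z-3z^2/4\le\mu^2/3$. This is a contradiction if $\mu>3/4$.

If $\mu\le3/4$, use the first bound in (18) and maximize over $y$. Since $\sqrt{1-\mu}\ge1-2\mu/3$ in this range,

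$$h-(1-\mu)y\le\frac{2\mu^2}{3(1+\sqrt{1-\mu})^2}\le\frac{2\mu^2}{3(4-7\mu/3)}.$$

This contradicts (20), because $(4-7\mu/3)(1+2\mu/3)>3$ on $[0,3/4]$.

*Step 5: the case $X/b>\xi/c$, $a<1$ and $n\ge3$.* We show that the rivals' leftover is too small to give $V_1>a$. Draw $A_1,\dots,A_n$ from the equilibrium strategies and compare the profiles

$$\mathrm I=(b,A_2,A_3,\dots),\qquad \mathrm{II}=(A_1,c,A_3,\dots),\qquad \mathrm{III}=(b,c,A_3,\dots).$$

Firm 1 has leftover in I and III, and firm 2 has leftover in II and III. Let $\ell$ be the rivals' total leftover in I, and let $\ell'$ be the part held by firms $3,\dots,n$. By symmetry $E\ell\le2E\ell'$. Since $V_1=\rho(b)(1+E\ell)/(1+b)>a$,

$$2E\ell'>\frac{a-b+bd}{\rho(b)}. \tag{21}$$

Let $S$ and $\chi$ be as in Proposition 1 for firm 2 in II. We claim that

$$\ell'\le\big((1+b)\xi/c-1\big)\chi. \tag{22}$$

In I or III, take any set of rivals with leftover. Let $S_0$ be their total attraction and $\ell_0$ their total leftover. Then $\ell_0\le S_0(\xi/c-\tau)$ and $(1+b)\tau\ge1+\ell_0$. These imply

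$$\ell_0\le\big((1+b)\xi/c-1\big)\frac{S_0}{1+b+S_0}.$$

Since $b>c$, it suffices to find such a set with $\ell_0\ge\ell'$ and $S_0\le S$.

- Suppose that firm 1 sells out in II. From $b>c$ and $X/b>\xi/c>\tau_{\rm I}$ we get $X+c\tau_{\rm I}\ge b\tau_{\rm I}+\xi$. Comparing the equations (2) for I and II gives $\tau_{\rm II}\le\tau_{\rm I}$. Take those of firms $3,\dots,n$ with leftover in I. They also have leftover in II.
- Suppose that firm 1 has leftover in II. Take all rivals with leftover in III. Since $\tau_{\rm III}\ge\max(\tau_{\rm I},\tau_{\rm II})$, we have $\ell_0=(1+b)\tau_{\rm III}-1\ge\ell$ and $S_0\le c+S-A_1\le S$.

This proves (22).

Next we show that $E\chi\le\kappa$, where $\kappa=g(c)/\rho(c)$. By (14) and $\phi<1$, we have $a<e^\phi-1\le-\log(1-\phi)$. Hence $c=ae^{-\phi}e^a\le\phi/(1-\phi)$, which is equivalent to $\kappa\le c/(1+2c)$. If $S>0$, then $S\ge c$, so $\chi\ge\kappa$. If $S=0$, then $\tau_{\rm II}$ takes its minimum value $\tau_{\min}>0$ over the supports. In both cases $\tau_{\rm II}(\chi-\kappa)\ge\tau_{\min}(\chi-\kappa)$. By (6), $E\chi\le\kappa$.

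Put $D=r(1+b)$, so that $a\le c<D$ and $D-a=r(b-a)$. The numbers $a(D-c)$ and $D(c-a)$ sum to $c(D-a)$. So $4aD(D-c)(c-a)\le c^2(D-a)^2$, and (22) gives

$$2E\ell'\le\frac{2(D-c)(c-a)}{r\,c^2\,m(c)}\le\frac{(b-a)^2}{2a(1+b)(1+\phi)}. \tag{23}$$

On the other hand, $2(u+2)(u\log u-u+1)\ge3(u-1)^2$ for $u>0$, because the difference is convex with a double zero at 1. Apply this with $u=b/a$, and use $\rho(b)\le ae^a$ and $2a+b\le\frac32(1+b)$. Then (21) gives

$$2E\ell'>\frac{3(b-a)^2}{2(2a+b)ae^a}\ge\frac{(b-a)^2}{a(1+b)e^a}.$$

This contradicts (23), since $e^a\le2+2\log(1+a)<2(1+\phi)$ for $a\le1$.

*Step 6: the case $a<1$ and $n=2$.* Here we compare the two mixed strategies directly. Every $A_1$ in the support satisfies $A_1/(1+A_1)\le a/m(A_1)<X$. So the profiles fall into three disjoint regimes.

- $R_1$: $(1+\xi)A_1/(1+A_1+A_2)>X$. Only firm 1 sells out.
- $R_2$: $A_2\ge\xi(1+A_1)$. Only firm 2 sells out.
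- $R_0$: all other profiles. Here $q_i=(1+\xi)\sigma_i$, where $\sigma_i=A_i/(1+A_1+A_2)$.

Each regime is preserved by a small decrease of $A_1$ and by a small increase of $A_2$. In these directions, the one-sided derivative of a firm's payoff with respect to its log attraction, divided by its capacity, is as follows. We write $\psi(A)=Ag(A)/(1+A)^2$.

| | Firm 1 | Firm 2 |
|---|---|---|
| $R_1$ | $-1$ | $-(1+\xi-X)\psi(A_2)/\xi$ |
| $R_0$ | $(q_1/X)\big(m(A_1)(1-\sigma_1)-1\big)$ | $(q_2/\xi)\big(m(A_2)(1-\sigma_2)-1\big)$ |
| $R_2$ | $-\psi(A_1)/X$ | $-1$ |

At a point of its support, the expected entry is nonnegative for firm 1 and nonpositive for firm 2. In $R_0$ we have $\sigma_2\le r/(1+r)\le\sigma_1$.

Put $F(u)=\Pr(A_1\le u)$ and $G(u)=\Pr(A_2<\xi(1+u))$. The points in the support of firm 1 at which $G\le F$ form a closed set, because $G-F$ is lower semicontinuous. This set contains the largest point of the support. Let $A$ be its smallest element. We will find a smaller one.

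Write $P=F(A)$, $Q=G(A)$, $\nu=\psi(A)/X>0$ and $\lambda=m(A)/(1+r)-1$. The optimality condition of firm 1 at $A$ forces $R_0$ to have positive probability, and forces $\lambda>0$. Let $B$ be the smallest point in the support of firm 2 with $(A,B)\notin R_1$. Then $(A,B)\in R_0$, so $a\le B<\xi(1+A)\le A$. With $p=\Pr(A_2<B)$, the same condition gives

$$p+\nu(1-Q)\le\lambda(Q-p). \tag{24}$$

We now bound the entries of firm 2 at $B$.

*Entries in $R_0$.* These are positive, since $m(B)>m(A)>1+r$. Put $\delta=\log(A/B)\in(0,1)$. Since $(1+r)\lambda\le a-r<1/2$, we have $m(B)/(1+r)-1\ge\lambda(1+2\delta)$. For $A_1\le A$,

$$\frac{q_2}\xi\ge\frac{(2+1/a)B}{1+2A}\ge\frac BA=e^{-\delta}.$$

So for $A_1\le A$ the entry is at least $\lambda'=\lambda(1+2\delta)e^{-\delta}$, and $\lambda'>\lambda$.

*The entry in $R_1$.* Put $J(u)=(u-a)/(1+u)$. From $\log(A/a)\ge1-a/A$ we get $\psi(A)\ge J(A)$. Since $a<1$, we have $1+A\le1+ae^a\le(1+a)^2$. Hence $B\le a(1+a)$, and

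$$\psi(B)\le\frac{B}{r(1+B)}J(B)\le\frac{(1+a)^2}{1+a+a^2}J(B)\le\tfrac43J(B).$$

Also $B\le a+\xi(A-a)$ and $1+A\le2(1+a)$, which give $J(B)\le\frac{2\xi}{1+\xi}J(A)$. Finally, $X(1+\xi-X)\le(1+\xi)^2/4$ and $\xi<1/2$. Together these give

$$\frac{(1+\xi-X)\psi(B)}\xi\le\frac{2(1+\xi)}3\cdot\frac{J(A)}X\le\nu.$$

So the entry in $R_1$ is at least $-\nu$.

Let $p'=\Pr(\xi(1+A_1)\le B)$, which is at most $P$. Against $B$, the attractions $A_1\le A$ lie in $R_2$ with probability $p'$ and in $R_0$ with probability $P-p'$. The attractions $A_1>A$ lie in $R_0$ or $R_1$. The optimality condition of firm 2 at $B$ therefore gives

$$p'+\nu(1-P)\ge\lambda'(P-p').$$

Subtracting (24) and using $P\ge Q>0$,

$$(1+\lambda)(p'-p)\ge(\lambda'-\lambda)(P-p').$$

Hence $p'\ge p$ and $p'>0$. Let $A'$ be the largest point in the support of firm 1 with $\xi(1+A')\le B$. Then $A'<A$ and $G(A')\le p\le p'=F(A')$. This contradicts the choice of $A$. □

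**Proof of Theorem 3.** Let $x>0$ be the symmetric Cournot output, and put $L=1-(n-1)x$. The revenue $q\,m(q/(L-q))$ is strictly decreasing beyond $q=La/(1+a)$, and $C$ is nondecreasing. So $x\le La/(1+a)$, which means $x\le a/(1+na)$.

After each unilateral deviation, select an equilibrium in which the other firms use the same strategy, as Lemma 2(a) allows. Select any equilibrium in the remaining subgames. At $(x,\dots,x)$ the market clears, by the first part of the proof of Proposition 2.

By Proposition 2, a firm that deviates to $x_1>0$ earns $q\,m(q/(L-q))-C(x_1)$ for some $q\le x_1$. This is at most its Cournot profit from output $q$, and hence at most its Cournot equilibrium profit. A deviation to zero capacity earns the same in both games. □
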